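# What Memory-Frugal Gossip Can Compute: A Tight Trade-off Between Memory, Time and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip can solve non-smooth convex consensus problems with two variables per node, whatever the degree. We ask how far this frugality extends. Our main theorem covers every gossip algorithm, including nonlinear and coded ones, in which a node either stores $b$ bits or prepares its $b$-bit message before learning its partner. On any $n$-node graph of average degree $d\ge4$, the result of $\tau$ exchanges per node can be recovered from one public record of $O(bn\tau/d)$ message bits, at an extra squared loss of $O(b\tau/d)$ per node. Three consequences follow. Piecewise linear-quadratic problems with edge couplings require $b\tau=\Omega(d)$ on every regular graph, and this is tight. On dense expanders, the cost of giving each node its pairwise score is a fat-shattering dimension, up to logarithmic factors and a constant change of scale. Finally, we determine the memory-time trade-off for ranks, and confirm up to a factor $\log^2 n$ a conjecture of Haeupler, Mohapatra and Su.

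## 1 Introduction

Gossip protocols are meant for small devices that talk to one random neighbor at a time [1]. In a dense network, such a device cannot keep a record for each neighbor, and it should not have to wait until it has met them all. Pairwise averaging meets both requirements. Van Elst, Fercoq, Colin and Clémençon [2] recently showed that the memory requirement can also be met for non-smooth convex consensus problems. Their algorithm, Goal-PD, stores two variables per node and, when its iterates stay bounded, converges linearly on piecewise linear-quadratic (PLQ) objectives such as the median.

Many tasks in robust learning are not consensus problems. A node may need the rank of its observation, an outlier score, or a personal model coupled to those of a few neighbors. Frugal algorithms for ranks exist, but their error bounds decay only polynomially in time [3, 4]. Could a better way of aggregating state do for these tasks what Goal-PD does for the median? The usual lower bounds do not settle this. On the complete graph, information reaches everyone in logarithmic time, and every cut is wide enough to carry all the inputs on its smaller side.

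In this paper, we prove a general obstruction. Suppose each node publishes its message at only twice the rate of its busiest link. We show that all nodes can recover their outputs from this short record, with almost no increase in squared loss. Thus a fast and frugal algorithm can only produce answers that have a short common description. The contributions are the following.

- **A reduction for arbitrary algorithms.** Theorem 1 replaces a gossip execution by a public record. It assumes no linearity, stability or anonymity, and it allows network coding.

- **Unavoidable dependence on the degree.** For an edge-coupled PLQ problem on any $d$-regular graph, memory times time is $\Omega(d)$. With general local objectives, this holds even if only the optimal value is wanted (Theorem 2).

- **A characterization.** On dense expanders, the cost of computing the scores of any bounded kernel is given by a fat-shattering dimension (Theorem 3).

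- **The complexity of ranks.** On the complete graph, ranks with error $\varepsilon\ge1/n$ take $\tilde\Theta(1+1/(b\varepsilon))$ rounds. With short messages addressed to the partner and $M$ bits of memory, exact ranks take $\tilde\Theta(n/M+\sqrt n)$ rounds (Theorem 4).

Section 2 discusses earlier work and introduces the running example. Section 3 presents the reduction, and Section 4 applies it. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Gossip Algorithms and Their Limits

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Entropy $H$ and mutual information $I$ are in nats. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. An *expander* is a regular graph with uniform edge sampling whose random walk has spectral gap bounded below by a constant. The complete graph $K_n$ is an example.

**Problem Formulation.** Node $i$ holds an input $a_i$ and must estimate a target that may depend on all inputs. An algorithm is *$\varepsilon$-accurate* if, for every input, the expected number of nodes with error above $\varepsilon$ is at most $n/100$.

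*Table 1. Rounds on the complete graph with $O(\log n)$-bit messages that do not depend on the recipient.*

| Task | Upper bound [5] | Earlier lower bound | This paper |
|---|---|---|---|
| Exact median | $O(\log n)$ | $\Omega(\log n)$ | n/a |
| All ranks, error $\varepsilon\ge1/n$ | $\tilde O(1/\varepsilon)$ | logarithmic | $\tilde\Omega(1/\varepsilon)$ |
| All ranks, exact | $O(n)$ | logarithmic | $\tilde\Omega(n)$ |

**Frugal Algorithms.** Sums and quantiles need only logarithmically many rounds on $K_n$ [5, 6], and Goal-PD treats convex consensus on any connected graph [2]. Haeupler, Mohapatra and Su [5, footnote 1] observe that network coding gives all exact ranks in $O(n)$ rounds. They consider it likely that no faster algorithm exists.

**Lower Bounds.** Bounds valid for arbitrary algorithms usually count the time for information to spread [5] or the bits that cross a cut [7]. For the tasks of Table 1, neither gives more than a polylogarithmic bound.

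**Relaying.** Mobile networks exhibit trade-offs between throughput, delay and buffer size [8, 9, 10]. For algorithms that only copy and forward packets, a bound of the form $b\tau=\Omega(d)$ follows from counting copies. This argument does not cover algorithms that combine values, as gossip algorithms do. The distinction matters: in a related broadcast model, coding against what receivers previously overheard increases throughput by an unbounded factor [11].

**Proof Techniques.** Replacing a node's partners by samples from the population is the idea behind propagation of chaos [12]. For arbitrary update rules, the classical coupling works only for $O(\log n)$ rounds. To go further, we borrow the use of a negative quadratic term to absorb fluctuations, known from learning with squared loss [13, 14]. We also use the principle that a data-dependent choice costs at most its description length [15]. To our knowledge, the reduction below is new.

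### 2.2 Ranks and Pairwise Scores

For a finite set $\mathcal X$ and a kernel $h:\mathcal X^2\to[0,1]$, the *score* of node $i$ is
$$s_i:=\frac1n\sum_{j=1}^n h(a_i,a_j).\tag{1}$$
Local density estimates and mean distances to the sample have this form. Our running example is $h(x,y)=\mathbb I\{y\le x\}$, for which $s_i$ is the normalized rank of $a_i$.

## 3 Publish-and-Replay

### 3.1 Model and Framework

Let $G=([n],E)$ be connected. At iterations $t=0,\dots,T-1$, edges $e^t$ are drawn independently from a law $(p_e)_{e\in E}$, and independently of the inputs. The number of *rounds* is $\tau:=2T/n$, the average number of exchanges per node. The *effective degree* is
$$d:=2\Big/\sum_{j\in[n]}\max_{e\ni j}p_e .$$
Under uniform sampling, $d$ is the average degree. Under the classical law $p_{\{i,j\}}=(1/d_i+1/d_j)/n$, where $d_i$ is the degree of $i$, it is at least the minimum degree. We assume $d\ge4$. Since $d\le n-1$, this implies $n\ge5$.

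**Definition 1 (Width).** An algorithm has *width* $b$ if it has the following form.

1. Node $i$ has a state $z_i^t$ in an arbitrary measurable space. Initially $z_i^0=(a_i,\omega)$, where $\omega$ is a shared random seed independent of the inputs and edges.
2. Before iteration $t$, node $i$ posts a string $M_i^t=\psi_i^t(z_i^t)\in\{0,1\}^b$.
3. If $e^t=\{i,j\}$, then $z_i^{t+1}=U_{ij}^t(z_i^t,M_j^t)$, and symmetrically for $j$. The other states do not change.
4. Node $i$ outputs $\phi_i(z_i^T)$.

All these maps are arbitrary measurable functions, and they may depend on $G$ and $(p_e)$.

Private coins can be included in $\omega$. The definition covers two classes of algorithms.

- *Bounded memory.* If each node stores $b$ bits, input included, it can post its whole memory. Both endpoints can then reconstruct any conversation between them, however long.
- *Unaddressed messages.* Memory and inputs may be unlimited if the $b$-bit message is prepared before the partner is known. Goal-PD, with its transmitted vector rounded to $b$ bits, is of this kind.

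**Assumption 1 (Bounded Quadratic Losses).** Outputs lie in a convex subset $\mathcal K$ of a Euclidean space. The loss of node $i$ is $\ell_i(u)=\|R_i(u)\|^2$, where $R_i$ is an affine map from $\mathcal K$ into a Euclidean unit ball. The map $R_i$ may depend on all inputs.

The basic example is $\ell_i(u)=(u-y_i)^2$ with $u,y_i\in[0,1]$. The inputs may have any joint distribution.

### 3.2 Construction and Analysis

Set $q_j:=2\max_{e\ni j}p_e$ and $\kappa_{ij}:=p_{\{i,j\}}/q_j\le1/2$. Then $\sum_jq_j=4/d\le1$. Algorithm 1 is an analytical device: it observes an execution without affecting it.

> **Algorithm 1: Publish-and-Replay**
>
> 1. **Input:** an execution of an algorithm of width $b$.
> 2. **Publish.** For each $t$, independently draw $J^t=j$ with probability $q_j$, and $J^t=\varnothing$ otherwise. Record $W^t=(j,M_j^t)$ or $W^t=\varnothing$ accordingly.
> 3. **Replay.** Node $i$ restarts from $z_i^0$ and reads $W=(W^t)_{t<T}$ in order. On an entry $W^t=(j,M)$ from a neighbor $j$, it applies $U_{ij}^t(\cdot,M)$ with probability $\kappa_{ij}$.
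> 4. **Output.** Node $i$ returns the expectation of its final output over these coin flips.

Equivalently, set $u_i^T:=\phi_i$. If $W^t=(j,M)$ and $j$ is adjacent to $i$, let
$$u_i^t(z):=(1-\kappa_{ij})\,u_i^{t+1}(z)+\kappa_{ij}\,u_i^{t+1}\big(U_{ij}^t(z,M)\big),\tag{2}$$
and otherwise let $u_i^t:=u_i^{t+1}$. The replay output is $u_i^0(z_i^0)\in\mathcal K$. It depends only on $a_i$, $\omega$ and $W$.

The sequence $J=(J^t)$ carries no information about the inputs. If $N$ denotes the number of publications, the expected number of published message bits is
$$b\,\mathbb EN=2\beta,\qquad\text{where }\beta:=\frac{bn\tau}{d}.$$

To compare the two outputs, we follow the real execution until time $t$ and replay afterwards. The total loss of this hybrid is
$$\Phi^t:=\sum_i\ell_i\big(u_i^t(z_i^t)\big).$$
So $\Phi^T$ is the loss of gossip and $\Phi^0$ is the loss of replay.

Let $w$ be any possible record, and build the maps $u_i^t$ from $w$ by (2). Along the real execution, define
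$$r_i^t:=R_i\big(u_i^{t+1}(z_i^t)\big),\qquad \Delta_{ij}^t:=R_i\big(u_i^{t+1}(U_{ij}^t(z_i^t,M_j^t))\big)-r_i^t .$$
Summing over the two orientations $(i,j)$ of an edge $e$, put
$$\Gamma_e^t:=\sum_{(i,j)}\big(\|r_i^t+\Delta_{ij}^t\|^2-\|r_i^t\|^2\big),\qquad V_e^t:=\sum_{(i,j)}\|\Delta_{ij}^t\|^2 .$$
Finally, let
$$A^t(w):=\sum_{e\in E}p_e\Big(\Gamma_e^t-\frac12V_e^t\Big)-\Gamma_{e^t}^t .$$

**Proposition 1 (One-Iteration Comparison).** *For every $t<T$, we have $\mathbb E[\Phi^t-\Phi^{t+1}]\le\mathbb E\,A^t(W)$.*

The proof is in Appendix A. The quantity $\sum_ep_e\Gamma_e^t-\Gamma^t_{e^t}$ is centered for fixed $w$. It need not be centered at $w=W$, because later messages can depend on $e^t$. The term $-V_e^t/2$, which comes from averaging in (2), controls this dependence.

**Lemma 1 (Exponential Moment).** *For every fixed record $w$,*
$$\mathbb E\exp\Big(\frac1{16}\sum_{t<T}A^t(w)\Big)\le1 .$$

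These two statements give the main result.

**Theorem 1 (Gossip Reduces to a Public Record).** *Under Assumption 1, every algorithm of width $b$ satisfies*
$$\sum_{i=1}^n\mathbb E\,\ell_i\big(u_i^0(z_i^0)\big)\ \le\ \sum_{i=1}^n\mathbb E\,\ell_i\big(\phi_i(z_i^T)\big)+32\ln2\cdot\frac{bn\tau}{d}.$$

*Proof Sketch.* Sum Proposition 1 over $t$. Given $J$, the record has at most $2^{bN}$ possible values. Adding the bounds of Lemma 1 over these values and applying Jensen's inequality bounds the excess loss by $16\ln2\cdot b\,\mathbb EN$. Appendix B proves the lemma and gives the details. ∎

Since a short record contains little information, gossip can deliver only a few private bits.

**Corollary 1 (Private Bits).** *Let the inputs be functions of independent uniform bits $B_1,\dots,B_k$. Let $i_1,\dots,i_k$ be distinct nodes whose inputs do not depend on these bits. If node $i_l$ guesses $B_l$ correctly with probability $1/2+\gamma_l$, then*
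$$\sum_{l=1}^k\gamma_l^2\le23\,\frac{bn\tau}{d}.$$

The proof is in Appendix C. The bound holds even if every other node knows all $k$ bits from the start.

## 4 Applications

### 4.1 Edge-Coupled Convex Optimization

Let $\mathcal M$ be a maximal matching of $G$, known to all nodes. Consider the following instance of the network lasso [16]:
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^nf_i(x_i)+\sum_{\{i,j\}\in\mathcal M}|x_i-x_j| .\tag{3}$$

**Theorem 2 (Edge Couplings Cost the Degree).** *Let $G$ be any $d$-regular graph with uniform sampling.*

*(a) Let $f_i(x)=(x-a_i)^2/2$ with $a_i\in\{0,1\}$, and let the target of node $i$ be its coordinate of the minimizer. Every $1/5$-accurate algorithm has $b\tau\ge d/440$. Conversely, $b=1$ and $\tau=5d$ suffice.*

*(b) Let the inputs be convex, $1$-Lipschitz, piecewise linear functions with at most $14d$ pieces, for which (3) has a solution. Suppose each node obtains the optimal value within $(40d)^{-2}$ with probability at least $0.9$. Then $b\tau\ge d/2000$.*

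*Proof Sketch.* In (a), a node must learn the bit of its matched neighbor, so Corollary 1 applies. In (b), the optimal value depends on one entry of a long table at each of many nodes. A node can reveal only a small part of its table, so it must first learn which part matters. Theorem 1 rules this out. See Appendix D. ∎

At constant width, then, no relaying or coding scheme beats waiting for the direct edge by more than a constant factor. Consensus behaves differently. On any expander, the exact median of $O(\log n)$-bit observations takes $O(\log n)$ bits of memory and $O(\log^2n)$ rounds, whatever the degree (Appendix F).

### 4.2 Pairwise Scores and Ranks

Let $n$ be even, and let $\mathcal H$ be the class of functions $x\mapsto\frac2n\sum_{j=1}^{n/2}h(x,y_j)$ with $y_j\in\mathcal X$.

**Definition 2 (Fat-Shattering Dimension).** The class $\mathcal H$ *$\gamma$-shatters* $x_1,\dots,x_k$ if there are thresholds $\theta_1,\dots,\theta_k$ with the following property. For each $B\in\{0,1\}^k$, some $f\in\mathcal H$ satisfies $(2B_l-1)(f(x_l)-\theta_l)\ge\gamma$ for all $l$. Let $\mathrm{fat}_\gamma(\mathcal H)$ be the largest such $k$, and set $D(\gamma):=\min\{n/2,\mathrm{fat}_\gamma(\mathcal H)\}$.

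**Theorem 3 (Complexity of Scores).** *Let $|\mathcal X|$ and $1/\varepsilon$ be at most polynomial in $n$, with $\varepsilon\le1$. Consider the targets (1).*

*(a) On every graph, an $\varepsilon$-accurate algorithm has $b\tau\ge\dfrac{d}{110\,n}\,D(3\varepsilon)$.*

*(b) On every expander, for $b\ge C\log n$ with $C$ a large enough constant, there is an $\varepsilon$-accurate algorithm of width $b$ with $\tau=\tilde O\big(1+D(\varepsilon/16)/b\big)$.*

*Proof Sketch.* A shattered set encodes private bits, which gives (a). For (b), the network computes the scores of a few random nodes, and everyone learns the score function from these examples. See Appendix E. ∎

On expanders with $d=\Omega(n)$, the two bounds match up to logarithmic factors and the constant change of scale. A kernel of rank $q$ has $D(\gamma)\le q$ at every scale, since $\mathcal H$ lies in a $q$-dimensional linear space. Ranks are much harder.

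**Theorem 4 (Complexity of Ranks).** *Let the inputs be distinct elements of $[n^2]$, with their normalized ranks as targets. Let $0\le\varepsilon\le1/8$, let $K:=\min\{n,1/\varepsilon\}$, and let $C$ be a large enough constant.*

*(a) On every graph, an $\varepsilon$-accurate algorithm has $b\tau\ge Kd/(1320\,n)$.*

*(b) On every expander, $b\ge C\log n$ bits of memory and $\tilde O(1+K/b)$ rounds suffice.*

*(c) On $K_n$, let nodes store $M\ge C\log n$ bits. Let each exchange carry $\Theta(\log n)$ bits, which may depend on the partner. Computing all exact ranks with probability $1-O(1/n)$ takes $\tilde\Theta(n/M+\sqrt n)$ rounds.*

*(d) Consider the synchronous push/pull model of [5], with $O(\log n)$-bit messages chosen without knowing their recipient. Computing all exact ranks with probability $1-O(1/n)$ takes $\Omega(n/\log^2n)$ rounds.*

The proof is in Appendix F.

**Remark 1 (When memory helps).** Part (d) confirms the conjecture of [5] up to a factor $\log^2n$, even with unlimited memory. Part (c) shows that the condition on recipients is essential. Extra memory gives a polynomial speed-up for ranks only when it is used to tailor messages to the partner.

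## 5 Conclusion

A gossip algorithm with $b\tau\ll d$ can deliver only what a short public record can convey. Consensus problems fit within this limit, because all nodes want the same short answer. Edge-coupled problems and exact ranks do not, so no aggregation of state can make both their memory and their running time independent of the degree.

Two questions remain open. Our characterization of scores is tight only on dense expanders. We also prove no lower bound for a single global number, such as a U-statistic, when each node holds one short observation, since Theorem 2(b) uses large local inputs. Finally, the upper bounds in Theorems 3 and 4 use a shared iteration counter, and their purpose is to show tightness.

### AI use statement

This paper was written by an AI system. Its proofs have not been checked by a proof assistant or a human referee.

---

# Supplementary Materials

Appendices A and B prove Theorem 1. Appendix C proves Corollary 1 and a reduction used in the applications. Appendices D, E and F prove Theorems 2, 3 and 4.

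## A Proof of Proposition 1

Fix $t$ and evaluate all quantities at $w=W$. Condition on the whole execution, including inputs and seed, and on $J^{t+1},\dots,J^{T-1}$. This determines the maps $u_i^{t+1}$, and hence $r_i^t$, $\Delta_{ij}^t$ and $A^t(W)$.

Only the endpoints of $e^t$ change state at iteration $t$. Therefore
$$\Phi^{t+1}=\sum_i\|r_i^t\|^2+\Gamma_{e^t}^t .\tag{4}$$

The variable $J^t$ is independent of everything we conditioned on. Suppose $J^t=j$ and $i$ is adjacent to $j$. By (2) and because $R_i$ is affine, node $i$ contributes to $\Phi^t$ the amount
$$\|r_i^t+\kappa_{ij}\Delta_{ij}^t\|^2=\|r_i^t\|^2+\kappa_{ij}\big(\|r_i^t+\Delta_{ij}^t\|^2-\|r_i^t\|^2\big)-\kappa_{ij}(1-\kappa_{ij})\|\Delta_{ij}^t\|^2 .$$
If $J^t$ is not a neighbor of $i$, the contribution is $\|r_i^t\|^2$.

Now average over $J^t$, using $q_j\kappa_{ij}=p_{\{i,j\}}$ and $1-\kappa_{ij}\ge1/2$. The conditional expectation of $\Phi^t$ is at most
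$$\sum_i\|r_i^t\|^2+\sum_{e\in E}p_e\Big(\Gamma_e^t-\frac12V_e^t\Big).$$
Subtracting (4) and taking expectations proves the claim. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 1

Let $\mathcal F_t$ be generated by the inputs, the seed and $e^0,\dots,e^{t-1}$. Since $w$ is fixed, the maps $u_i^{t+1}$ are deterministic. Hence $\Gamma_e^t$ and $V_e^t$ are $\mathcal F_t$-measurable for every $e$.

If $r$ and $r+\Delta$ lie in the unit ball, then
$$\big|\|r+\Delta\|^2-\|r\|^2\big|\le\min\{1,2\|\Delta\|\}.$$
It follows that $|\Gamma_e^t|\le2$ and $(\Gamma_e^t)^2\le8V_e^t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\big[e^{-\Gamma^t_{e^t}/16}\mid\mathcal F_t\big]\le1-\frac1{16}\sum_ep_e\Gamma_e^t+\frac1{32}\sum_ep_eV_e^t\le\exp\Big(-\frac1{16}\sum_ep_e\big(\Gamma_e^t-\tfrac12V_e^t\big)\Big).$$
Equivalently, $\mathbb E[e^{A^t(w)/16}\mid\mathcal F_t]\le1$. Since $A^t(w)$ is $\mathcal F_{t+1}$-measurable, the tower property finishes the proof. ∎

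### B.2 Completing the proof

Write $A(w):=\sum_{t<T}A^t(w)$. Proposition 1 gives $\mathbb E[\Phi^0-\Phi^T]\le\mathbb EA(W)$.

Given $J$, the record belongs to a set $\mathcal W_J$ of $2^{bN}$ elements. Since $J$ is independent of the execution, Lemma 1 yields
$$\mathbb E\big[e^{A(W)/16}\mid J\big]\le\sum_{w\in\mathcal W_J}\mathbb E\,e^{A(w)/16}\le2^{bN}.$$
By Jensen's inequality, $\mathbb E[A(W)\mid J]\le16\ln2\cdot bN$. Taking expectations gives $\mathbb EA(W)\le32\ln2\cdot\beta$. ∎

## C Proof of Corollary 1

**Lemma 2 (Information in the Record).** *Let $Y_1,\dots,Y_k,S$ be mutually independent functions of the inputs and seed. Then $\sum_lI(Y_l;W,S)\le2\ln2\cdot\beta$.*

*Proof.* Put $Y=(Y_1,\dots,Y_k)$. Independence of the $Y_l$ gives $\sum_lI(Y_l;W,S)\le I(Y;W,S)$. The record determines $J$, and $(J,S)$ is independent of $Y$. Hence
$$I(Y;W,S)=I(Y;W\mid J,S)\le H(W\mid J)\le\ln2\cdot b\,\mathbb EN .\qquad∎$$

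*Proof of Corollary 1.* Let $\hat B_l$ be the guess of node $i_l$. Change its output to $1/2+\gamma_l(2\hat B_l-1)\in[0,1]$, and give it the loss $(u-B_l)^2$. Its expected loss is then $1/4-\gamma_l^2$. Give all other nodes zero loss.

The replay output of $i_l$ is a function of $(W,\omega)$. Let $\pi_l:=\mathbb P(B_l=1\mid W,\omega)$. By Pinsker's inequality, the expected replay loss is at least
$$\mathbb E[\pi_l(1-\pi_l)]=\frac14-\mathbb E\Big(\pi_l-\frac12\Big)^2\ge\frac14-\frac12I(B_l;W,\omega).$$
Lemma 2 and Theorem 1 now give
$$\frac k4-\ln2\cdot\beta\le\frac k4-\sum_l\gamma_l^2+32\ln2\cdot\beta .$$
The claim follows because $33\ln2<23$. ∎

**Lemma 3 (Reduction).** *Let $Q_1,\dots,Q_k$ be disjoint sets of at least $n/(4k)$ nodes each. Consider a family of inputs indexed by $B\in\{0,1\}^k$, in which the inputs of these nodes do not depend on $B$. Suppose each node of $Q_l$ can read off $B_l$ from any number within $\varepsilon$ of its target. Then every $\varepsilon$-accurate algorithm has $b\tau\ge kd/(110n)$.*

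*Proof.* Draw $B$ uniformly. In each $Q_l$, choose the node least likely to decode $B_l$ incorrectly. The error probabilities of these $k$ nodes sum to at most $(4k/n)(n/100)=k/25$. Thus $\sum_l\gamma_l\ge0.46k$, and Cauchy–Schwarz gives $\sum_l\gamma_l^2\ge0.2116k$. By Corollary 1, $\beta\ge k/110$. ∎

## D Proof of Theorem 2

Write $\mathcal M=\{\{i_l,j_l\}:l\in[k]\}$. Every edge touches a matched node, so $2kd\ge nd/2$, that is, $k\ge n/4$.

### D.1 The minimizer

The problem splits over the matched pairs. On a pair, both coordinates of the minimizer equal $(a_{i_l}+a_{j_l})/2$. An unmatched node keeps its own value.

Set $a_{j_l}=B_l$ and all other inputs to zero. The target of $i_l$ is $B_l/2$. Lemma 3 with $Q_l=\{i_l\}$ gives $b\tau\ge d/440$.

For the converse, each node posts its input and waits for its matched edge. In $5d$ rounds there are $5|E|$ iterations, so this edge is missed with probability at most $e^{-5}<1/100$.

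### D.2 The optimal value

We combine Theorem 1 with a pointer argument of the kind used in communication complexity [17]. We may assume $b\tau\le d$.

**The instance.** Let $L:=14d$. Draw tables $g_l\in\{0,1\}^L$ and pointers $c_l\in[L]$, all uniform and independent. Node $j_l$ holds $f_{j_l}(x)=|x-c_l/L|$. Node $i_l$ holds the piecewise linear interpolation of the points
$$\Big(\frac cL,\ \frac{c^2+g_l(c)}{4L^2}\Big),\qquad c\in[L],$$
extended affinely at both ends. Unmatched nodes hold zero.

The second differences of $c^2+g_l(c)$ are nonnegative, so $f_{i_l}$ is convex. Its slopes lie in $[0,1/2]$. Each pair is therefore minimized at $x_{i_l}=x_{j_l}=c_l/L$, and the optimal value is
$$\frac1{4L^2}\sum_l\big(c_l^2+g_l(c_l)\big).$$
Since $(40d)^{-2}<1/(8L^2)$, an accurate estimate and the pointers together determine the parity of $\sum_lg_l(c_l)$.

**Each table node locates its pointer.** Let $\Pi$ consist of the seed, the sampled edges, the pointers and all exchanged messages. A tuple of tables produces $\Pi$ exactly when each node $i_l$, fed the messages it received in $\Pi$, reproduces those it sent. So the tables are conditionally independent given $\Pi$. Moreover, $g_l$ is conditionally uniform on a set determined by the seed and the exchanges of $i_l$ alone.

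Node $i_l$ can record its exchanges without changing the width. It can thus output the vector $v_l\in[0,1]^L$ defined by
$$v_l(c):=\big|\mathbb E[(-1)^{g_l(c)}\mid\Pi]\big| .$$

The best guess of the parity from $\Pi$ succeeds with probability $\frac12\big(1+\mathbb E\prod_lv_l(c_l)\big)$. The output of $j_1$ is a function of $\Pi$, so this probability is at least $0.9$. Hence
$$\mathbb E\,v_l(c_l)\ge0.8\qquad\text{for every }l.\tag{5}$$

The table $g_l$ is independent of the seed, edges, pointers and other tables. Given these, $\Pi$ is determined by the messages sent by $i_l$, which contain $b\tau$ bits on average. Thus $I(g_l;\Pi)\le\ln2\cdot b\tau$. The entries of $g_l$ are independent, so Pinsker's inequality gives
$$\frac1L\sum_c\mathbb E\,v_l(c)^2\le\frac{2\ln2\cdot b\tau}{L}\le0.1 .\tag{6}$$

**Applying Theorem 1.** Give node $i_l$ the loss
$$\ell_{i_l}(v):=\frac12\big(1-v(c_l)\big)^2+\frac1{2L}\sum_cv(c)^2,\qquad v\in[0,1]^L,$$
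and give the other nodes zero loss. Assumption 1 holds. By (5) and (6), the expected gossip loss of $i_l$ is at most $0.15$.

The replay output of $i_l$ is a function of $(W,S)$, where $S$ consists of the seed and all tables. If $c_l$ were independent of $(W,S)$, its expected loss would be at least $1/4$, because $(1-v)^2+v^2\ge1/2$. The loss lies in $[0,1]$. By Pinsker's inequality, the actual expected replay loss is therefore at least
$$\frac14-\sqrt{I(c_l;W,S)/2}.$$

Put $\rho:=\beta/k$. Averaging over $l$, and using Lemma 2, concavity of the square root and Theorem 1, we get
$$0.1\le\sqrt{\rho\ln2}+32\ln2\cdot\rho .$$
The right side is below $0.09$ when $\rho\le1/500$. Hence $1/500<\rho\le4b\tau/d$, which proves (b). ∎

## E Proof of Theorem 3

### E.1 Lower bound

Let $k=D(3\varepsilon)$. There is nothing to prove if $k=0$. Otherwise, take $3\varepsilon$-shattered points $x_1,\dots,x_k$. Split half of the nodes into sets $Q_1,\dots,Q_k$, each of size at least $\lfloor n/(2k)\rfloor\ge n/(4k)$. Give the input $x_l$ to every node of $Q_l$.

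For $B\in\{0,1\}^k$, let $f_B\in\mathcal H$ realize the pattern $B$. Give the remaining $n/2$ nodes the points $y_j$ that define $f_B$. The score of a node of $Q_l$ is a known constant plus $f_B(x_l)/2$. It lies at distance at least $3\varepsilon/2$ from a known threshold, on the side specified by $B_l$. Lemma 3 proves (a).

### E.2 Upper bound

We need a standard consequence of pairwise averaging.

**Lemma 4 (Exact Sums).** *Fix $C>0$. On an expander, let each node hold an integer in $[0,n^C]$. Using $O(\log n)$ bits of memory and $O(\log n)$ rounds, all nodes learn the exact sum with probability at least $1-n^{-C}$.*

*Proof.* Pairwise averaging multiplies the expected squared distance to the mean by at most $1-\lambda/n$ per iteration, where $\lambda$ is the spectral gap [1]. By Markov's inequality, after $T=O(n\log n)$ iterations all values are within $1/(8n)$ of the mean with the required probability.

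Round each average to a multiple of $2^{-q}$. Averaging is nonexpansive in the maximum norm, so the accumulated error is at most $T2^{-q}$. For some $q=O(\log n)$, this is at most $1/(8n)$. Each node multiplies its value by $n$ and rounds to the nearest integer. ∎

This also broadcasts an $O(\log n)$-bit value, by letting all other nodes contribute zero. With $b$ bits, $\Theta(b/\log n)$ sums can run in parallel.

We use the following covering bound [18]. A class $\mathcal H$ of $[0,1]$-valued functions on a finite set $\mathcal X$ has, for each $\eta\in(0,1)$, an $\eta$-net in the maximum norm whose log-cardinality is
$$O\big((1+\mathrm{fat}_{\eta/4}(\mathcal H))\log^2(2|\mathcal X|/\eta)\big).$$

Take $\eta=\varepsilon/4$, and let $\mathcal N$ be the set of midpoints of pairs of net elements. The score function $s(x)=\frac1n\sum_jh(x,a_j)$ is the midpoint of two members of $\mathcal H$. So some member of $\mathcal N$ is uniformly within $\varepsilon/4$ of $s$.

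To *label* node $i$, broadcast $a_i$, round each $h(a_i,a_j)$ to a multiple of $\varepsilon/4$, and apply Lemma 4. All nodes obtain the same approximation of $s_i$, with error at most $\varepsilon/4$. If $D(\varepsilon/16)=n/2$, label every node, which meets the stated bound.

Otherwise we use Occam's argument [19]. The shared seed selects
$$r:=\lceil200(\ln|\mathcal N|+6)\rceil$$
independent uniform nodes, and these are labeled. Every node chooses the first $f\in\mathcal N$ that is within $\varepsilon/2$ of all labels, and outputs $f$ at its own input. Such an $f$ exists when all sums succeed.

A function with error above $\varepsilon$ at more than $n/200$ nodes passes this test with probability at most $e^{-r/200}$. A union bound over $\mathcal N$ gives $e^{-6}$. Choose the constant in Lemma 4 so that all sums succeed with probability at least $1-1/400$. The expected fraction of inaccurate nodes is then at most
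$$\frac1{200}+e^{-6}+\frac1{400}<\frac1{100}.$$

The number of rounds is $O\big((1+r\log n/b)\log n\big)=\tilde O\big(1+D(\varepsilon/16)/b\big)$. The labels are kept in private memory, so the width is $b$. ∎

## F Proof of Theorem 4

**Part (a).** Let $g:=\lfloor2\varepsilon n\rfloor+1\le n/2$ and $k:=\lfloor n/(2g)\rfloor$. Then $k\ge n/(4g)\ge K/12$.

Form $k$ groups of $2g$ nodes. Reserve three consecutive intervals of $g$ integers for each group, in increasing order of the groups. In group $l$, a set $Q_l$ of $g$ nodes holds the integers of the middle interval. The other $g$ nodes hold those of the lower interval if $B_l=1$, and those of the upper interval if $B_l=0$. Leftover nodes hold fixed, distinct, larger values. All values fit in $[2n]$.

The normalized rank of a node of $Q_l$ is a known constant plus $B_lg/n$. Since $g/n>2\varepsilon$ and $g\ge n/(4k)$, Lemma 3 applies.

**Part (b).** We compute quantiles and compare against them, as in [5, Corollary 1.5]. Let $F$ be the empirical distribution function. For $l=1,\dots,\lfloor K\rfloor$, find the least $x$ with $F(x)\ge l/K$ by bisection on $[n^2]$. Each search takes $O(\log n)$ calls to Lemma 4. In particular, one quantile takes $O(\log n)$ bits and $O(\log^2n)$ rounds.

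Process the quantiles in batches of $\Theta(b/\log n)$. Each node keeps only the number of quantiles that are at most its input, and finally divides this count by $K$. The result lies in $(s_i-1/K,s_i]$, and it equals $s_i$ when $K=n$.

**Part (c), lower bound.** The algorithm has width $M$, so (a) with $\varepsilon=0$ gives $\tau=\Omega(n/M)$.

For the other term, assume $\tau\le n$. A node's state is determined by the seed, its input, and the times, partners and contents of its exchanges. By a Chernoff bound, with probability $1-1/n$ every node has $O(\tau+\log n)$ exchanges. Let each node post its input and this list, truncated at that length.

This gives an algorithm of width $O((\tau+\log n)\log n)$ that is still correct with probability $1-O(1/n)$. By (a), $\tau(\tau+\log n)\log n=\Omega(n)$. Hence $\tau=\Omega(\sqrt{n/\log n})$.

**Part (c), upper bound.** We first route one $O(\log n)$-bit packet per node along any permutation, using two-hop relaying [8, 9]. Let each node have room for $H=\Theta(\min\{M/\log n,\sqrt n\})$ packets. If $H=O(\log n)$, wait for the direct edges. This takes $O(n\log n)=\tilde O(n/M)$ rounds.

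Otherwise, for $H/2$ rounds each node stores the original packet of every node it meets. While a node has met at most half of the others, it gains a new partner with probability at least $1/n$ per iteration. By Chernoff bounds, with probability $1-n^{-3}$ every node has at most $H$ exchanges and at least $H/8$ distinct partners.

For the next $O((n/H)\log n)$ rounds, a node hands over the packet addressed to its partner whenever it holds it. With probability $1-n^{-3}$, every destination either holds its packet already or meets a node that does. One permutation therefore takes $\tilde O(n/M+\sqrt n)$ rounds.

Now run Batcher's sorting network [20], of depth $O(\log^2n)$, on the pairs (value, origin), with one wire per node. Each layer needs one permutation. A final permutation returns each position to its origin.

**Part (d).** In each round of this model, every node either pushes a message to a uniform other node or pulls one from such a node. Suppose $R\le n$ rounds suffice.

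We simulate each round by a window of $\lceil3n\ln n\rceil$ iterations on $K_n$. At each iteration, a fair coin from the seed designates one endpoint as the initiator. Each node posts its chosen action, its push message, its reply to pulls, and a flag saying whether it has already initiated in this window. This takes $O(\log n)$ bits.

A node's action is carried out at its first initiation, and received messages are held until the window ends. The partners at these first initiations are independent and uniform, as the model requires. The probability that some node fails to initiate in some window is at most $Rn\cdot n^{-3}\le1/n$.

We obtain an algorithm of width $O(\log n)$ that computes all exact ranks in $O(R\log n)$ rounds with probability $1-O(1/n)$. Part (a) with $\varepsilon=0$ and $d=n-1$ gives $R\log^2n=\Omega(n)$. ∎
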